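# The convergence factor of inertial multistep projection-type algorithms is not computable from their inertial parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Reich, Tuyen and Thu proved that two inertial multistep projection algorithms for the mixed split feasibility problem converge strongly for all bounded inertial parameters. We show that this theorem has no sharp computable quantitative form, even for the single equation $\langle\nu,x\rangle=0$. We fix a rational relaxation parameter, run the algorithms exactly and with their stopping test, and take the worst convergence factor over all starting points. This factor is not computable from constant rational inertial parameters, their number being part of the input. For periodic rational parameters, three inertial steps suffice: it is undecidable whether all runs stop or some run is four times slower than without inertia. Termination from given rational starting points is undecidable with two periodic inertial steps and decidable with one. The constructions use large parameters of both signs.

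**MSC:** 47J25, 65K10, 90C25, 03D35

**Keywords:** Hybrid projection algorithm; Inertial multistep method; Shrinking projection algorithm; Split feasibility problem; Undecidability

## 1. Introduction

The *mixed split feasibility problem* (MSFP) of Reich et al. [1] has the following data.

(A1) Real Hilbert spaces $\mathbb H,\mathbb H_1,\dots,\mathbb H_N,\mathcal H$ and closed convex sets $C\subset\mathbb H$, $Q_i\subset\mathbb H_i$.

(A2) Bounded linear operators $\mathcal P_i:\mathbb H\to\mathbb H_i$ and $\mathcal L_i:\mathbb H_i\to\mathcal H$, and a vector $y\in\mathcal H$.

One seeks a point of the set $\Omega$, assumed nonempty, of all $x\in C$ with $\mathcal P_ix\in Q_i$ for each $i$ and $\sum_i\mathcal L_i\mathcal P_ix=y$.

Ha et al. [2] combine the hybrid method [3,4] and the shrinking method [5] with the extrapolation
$$b_n=a_n+\sum_{j=1}^k\theta_n^j(a_{n-k+j}-a_{n-k+j-1}).\tag{1.1}$$
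They prove that $a_n\to a_*=P_\Omega(a_0)$ for all bounded real parameters $\theta_n^j$, and they give a stopping test equivalent to $b_n\in\Omega$ [2, Remark 3.1]. Their experiments, with $k=3$, show that the parameters strongly affect the speed.

Define the *factor* of a run to be $\limsup_n\|a_n-a_*\|^{1/n}$, or $0$ if the run stops. Let $\rho(\theta)$ be the supremum of the factors over all starting points $a_{-k},\dots,a_0$.

**Question 1:** For a simple fixed problem, can $\rho(\theta)$ be calculated from $\theta$?

**Question 2:** Can one tell whether the stopping test will be met?

**Remark 1.1.** We take $Q_i=\mathbb H_i$, $\mathcal L_i=0$ and $y=0$, so that $\Omega=C$. The set $C$ is one of
$$C_==\{x:\langle\nu,x\rangle=0\},\qquad C_\le=\{x:\langle\nu,x\rangle\le0\},$$
where $\|\nu\|=1$; the case $\mathbb H=\mathbb R$ is allowed. The relaxation parameter is a fixed rational $\alpha\in(0,2)$, and we put $p=\alpha/2$ and $q=1-p$. Without inertia, $\rho=q$. A *schedule* is a choice of rational $\theta_n^j$ that is periodic in $n$.

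Both questions have negative answers.

- For $C_=$ with $k\ge3$, and for $C_\le$ with $k\ge4$, no algorithm distinguishes schedules for which all runs stop from those with $\rho(\theta)=q^{1/(k+1)}$ (Theorem 3.1).
- For $C_=$, the factor $\rho(\theta)$ is not computable even for constant schedules, with $k$ part of the input (Theorem 3.2).
- For one fixed schedule with $k=2$, termination from given rational starting points is undecidable (Theorem 3.3).

Section 4 draws consequences. Section 5 shows that both answers are positive for $k=1$, and that $\rho(\theta)$ has an explicit formula for $C_\le$ with a constant schedule.

Earlier quantitative work includes complexity bounds for a hybrid method with bounded one-step inertia [6], lower bounds for Haugazeau's method without inertia [7], and lower bounds for the heavy-ball method obtained from cycles [8]. Noncomputable rates also occur in metric fixed point theory [9], where the operator is the source of the difficulty. Here the problem is fixed and trivial, and only the inertial parameters are designed.

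We borrow the planar coding of Turing machines from Moore [10] and Koiran et al. [11]. The use of Hooper's theorem for statements about all trajectories comes from Blondel et al. [12]. Storing a network in the delayed values of one scalar is a known idea [13], and universality of narrow ReLU networks is studied in [14]. Our additions are a way to compute within the monotone recursion of [2], and a proof that suitable constant parameters force every slow run to follow a prescribed periodic schedule. We know of no earlier published undecidability result for these algorithms.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and use $|\cdot|$ for the maximum norm. A Turing machine is *mortal* if it halts from every configuration, including those with infinitely many nonblank symbols.

**Lemma 2.1** (Hooper [15]). *Mortality of one-tape Turing machines is undecidable.*

**Lemma 2.2** (Conway [16]). *There are positive rationals $\gamma_1,\dots,\gamma_m$ with the following property. Put $g(N)=\gamma_iN$, where $i\in\{1,\dots,m\}$ and $m$ divides $N+i$. Then $g$ maps the positive integers into themselves, and it is undecidable whether the orbit of a given $N\ge2$ reaches $1$.*

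**Lemma 2.3** (cf. [10–12]). *From a Turing machine one can compute finite families $\mathcal I,\mathcal J$, each of pairwise disjoint closed rational intervals in $(0,1)$, and a map $\Phi$ from the union of the rectangles $I\times J$ ($I\in\mathcal I$, $J\in\mathcal J$) into $[0,1]^2$, such that:*

(i) *on each rectangle, $\Phi(\xi,\eta)=(\Phi_1(\xi),\Phi_2(\eta))$ with $\Phi_1,\Phi_2$ rational and affine;*

(ii) *if the machine is mortal, then $\Phi$ has no infinite orbit;*

(iii) *otherwise $\Phi$ has an infinite orbit in the interiors of the rectangles.*

**Proof.** Number the symbols $0,\dots,s-1$ and the states $0,\dots,S-1$. Put $h_a(t)=(2a+1+t)/(2s+1)$. The rectangles are
$$\{((\sigma+h_a(t))/S,\ h_b(u)):t,u\in[0,1]\},$$
where the machine has an instruction for the state $\sigma$ and the symbol $a$. Suppose that it writes $a'$ and enters $\sigma'$. The image of the displayed point is $((\sigma'+t)/S,\ h_{a'}h_b(u))$ for a right move and $((\sigma'+h_bh_{a'}(t))/S,\ u)$ for a left move.

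Decode $h_a(t)$ as $a$ followed by the decoding of $t$, and decode all other numbers as blank half-tapes. Then $\Phi$ induces the machine step, which proves (ii). For (iii), code the half-tape $a_1a_2\dots$ by $\lim_nh_{a_1}\cdots h_{a_n}(0)\in(0,1)$. ∎

A *clamp* on $\mathbb R^k$ is a map $v\mapsto v+\ell(v)_+w$, where $\ell$ is rational and affine, $w\in\mathbb Q^k$, and $\ell(w)-\ell(0)=-1$. A *program* is a finite composition of clamps and rational affine maps with positive determinant.

If $\ell$ does not depend on $v_j$, then $v_j\leftarrow\max\{v_j,\ell(v)\}$ and $v_j\leftarrow\min\{v_j,\ell(v)\}$ are clamps. Their composition is $v_j\leftarrow\ell(v)$.

**Lemma 2.4.** *Let $\xi,\eta,\zeta$ be three of the coordinates. One can compute a program that replaces $(\xi,\eta)$ by $\Phi(\xi,\eta)$ whenever this is defined, always sets $\zeta=0$, and changes no other coordinate.*

**Proof.** Let $R=\{\ell_1,\dots,\ell_4\ge0\}$ be a rational rectangle, and let $\ell$ be rational, affine and nonnegative on $R$. A program can set
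$$\zeta\leftarrow\big(\min\{\ell,\ell+M\ell_1,\dots,\ell+M\ell_4\}\big)_+$$
and add $\zeta$ to $\xi$ or $\eta$. For large $M$, this adds $\ell$ on $R$ and adds $0$ at all points of $[0,3]^2$ beyond a prescribed positive distance from $R$.

Treat the rectangles $I\times J$ in turn. First add $\Phi_1(\xi)+2-\xi$ to $\xi$ on $I\times J$. Then add $\Phi_2(\eta)+2-\eta$ to $\eta$ on $[2,3]\times J$. Treated points lie in $[2,3]^2$ and are not moved again. Finally, subtract $(2,2)$ and set $\zeta=0$. ∎

## 3. Main results

In the setting of Remark 1.1, Algorithms 1 and 2 of [2] read as follows.

**Step 1.** Choose $a_{-k},\dots,a_0\in\mathbb H$ and let $n=0$.

**Step 2.** Form $b_n$ by (1.1). Stop if $b_n\in C$.

**Step 3.** Put $c_n=b_n-\alpha(b_n-P_Cb_n)$ and
$$U_n=\{z:\|c_n-z\|\le\|b_n-z\|\},\qquad V_n=\{z:\langle z-a_n,a_0-a_n\rangle\le0\}.$$

**Step 4.** Let $a_{n+1}$ be the projection of $a_0$ onto $U_n\cap V_n$ (Algorithm 1) or onto $U_0\cap\dots\cap U_n$ (Algorithm 2). Increase $n$ and return to Step 2.

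Put $x_n=\langle\nu,a_n\rangle$ and $\beta_n=\langle\nu,b_n\rangle$. If $a_0\in C$, the run stops by time $k$. Otherwise we may assume $x_0>0$, replacing $\nu$ by $-\nu$ if necessary when $C=C_=$.

**Lemma 3.1.** *For both algorithms, $a_n=a_*+x_n\nu$ with $x_n>0$ for all $n\ge0$ until the run stops, and*
$$x_{n+1}=\begin{cases}\min\{x_n,q\beta_n\},&\beta_n>0,\\ x_n,&\beta_n<0\text{ and }C=C_=.\end{cases}\tag{3.1}$$
*In the remaining cases the run stops.*

**Proof.** In the two cases, $U_n$ is $\{\langle\nu,z\rangle\le q\beta_n\}$ and $\{\langle\nu,z\rangle\ge q\beta_n\}$, respectively. By induction, $V_n=\{\langle\nu,z\rangle\le x_n\}$ if $x_n<x_0$, and $V_n=\mathbb H$ otherwise. Projecting $a_0$ gives (3.1). ∎

Let $k\ge2$, and group the iterations into *rounds* of $k+1$. At time $n=r(k+1)$ define the *register vector*
$$y=(y_0,\dots,y_k)=q^{-r}(x_{n-k},\dots,x_n).$$
Put $y_{-1}=y_k/q$, $D_i(y)=y_{i-1}-y_i$ for $0\le i\le k$, and $D_{k+1}=D_0$. The forms $D_0,\dots,D_k$ are a basis of the dual space. Let $X_i$ be the rational span of those with index different from $i$.

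A round overwrites $y_0,\dots,y_k$ in this order. Just before $y_i$ is overwritten, the last $k+1$ iterates are $q^r(y_i,\dots,y_k,qy_0,\dots,qy_{i-1})$. Their consecutive differences are nonzero multiples of the $D_j(y)$ with $j\ne i$. Choosing the parameters of this iteration therefore amounts to choosing any $\varphi\in X_i$, with $\beta=q^r(y_i+\varphi(y))$. If $\beta>0$, the update is
$$y_i\leftarrow\min\{y_{i-1},\,y_i+\varphi(y)\}.\tag{3.2}$$
If $\beta<0$ and $C=C_=$, it is $y_i\leftarrow y_{i-1}$.

Let $K=\{y\ne0:D_i(y)\ge0\text{ for all }i\}$. Its elements have positive entries. While the registers stay in $K$, we have $x_{n+1}\ge qx_{n+1-k}\ge qx_n$.

An *idle* round uses $\varphi=0$ throughout, and it fixes every point of $K$. Two idle rounds bring any run that survives them into $K$. Indeed, the first makes $y$ positive and nonincreasing, and the second replaces $y_i$ by $\min\{y_k/q,y_i\}$.

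The *instruction* $(i,\varphi)$ is the round that uses $\varphi$ at register $i$ and $0$ elsewhere. If $y$ lies in $K$ before and after register $i$ is updated, no other register changes. A *word* is a finite sequence of rounds. It *realizes* a map $f$ on a set if, from each $y$ in that set, it does not stop, stays in $K$ and ends at $f(y)$. Words commute with multiplication by positive scalars.

Finally, put
$$h=\frac p{k+q},\qquad z=(1,1-h,\dots,1-kh),\qquad [v]=z+\varepsilon(0,v)\quad(v\in\mathbb R^k),$$
where $\varepsilon\in(0,qh/4]$ is rational. Then $D_i(z)=h$ for every $i$, and $|D_i([v])-h|\le2\varepsilon/q\le h/2$ when $|v|\le1$.

**Lemma 3.2.** (i) *Let $\lambda\in(0,1]$ be rational. Let $B_i$ lower $y_i$ by the least nonnegative amount that makes $D_i\ge\lambda D_{i+1}$. Then a word realizes $B_i$ on $K$.*

(ii) *There is $R=R(q,k)$ with the following property. For each $\varepsilon$ one can compute a word realizing an order-preserving map $\mathcal N:K\to K$ such that $\mathcal Ny\le y$, such that $\mathcal N[v]=[v]$ for $|v|\le1$, and such that every $\mathcal Ny$ is a positive multiple of some $[v]$ with $|v|\le R$.*

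**Proof.** (i) Let $e_0,\dots,e_k$ be the standard basis and let $c=D_{i+1}(e_i)\in\{1,1/q\}$. The instruction $(i,\lambda D_{i+1})$ raises $y_i$ by $s=\min\{D_i(y),\lambda D_{i+1}(y)\}$. Follow it by $(i,-\lambda D_{i+1}/(1+\lambda c))$. Both preserve $K$, and the total change in $y_i$ is
$$s-\frac{\lambda(D_{i+1}(y)+cs)}{1+\lambda c}=-\frac{(\lambda D_{i+1}(y)-D_i(y))_+}{1+\lambda c}.\tag{3.3}$$

(ii) Take $\lambda=(h-2\varepsilon/q)/(h+2\varepsilon/q)$ and $B=B_k\cdots B_0$. Each $B_i$ replaces $y_i$ by its minimum with a positive combination of two other entries. Hence $B$ preserves order and $By\le y$. It fixes $[v]$ for $|v|\le1$. Since $y\ge y_kz$, we have $B^ny\ge y_kz\ge q^2y$ for all $n$.

Choose $m$ with $(1-\varepsilon)^m<q^{2(k+1)}$ and put $\mathcal N=B^m$. Considering the product of the entries, we find $n<m$ with $B^{n+1}y\ge(1-\varepsilon)B^ny$. By monotonicity and homogeneity, this inequality persists for larger $n$. Thus $y'=\mathcal Ny$ satisfies $B_iy'\ge By'\ge(1-\varepsilon)y'$.

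Scale so that $y'_0=1$. By (3.3),
$$D_{i+1}(y')-D_i(y')\le(1-\lambda+2\varepsilon)/q=O(\varepsilon)$$
for every $i$. As the indices are cyclic, all the $D_i(y')$ agree up to $O(\varepsilon)$. The linear map $y\mapsto(y_0,D_1-D_0,\dots,D_k-D_0)$ is injective, so $y'-z=O(\varepsilon)$. All constants depend only on $q$ and $k$. ∎

**Lemma 3.3.** *Given a program $\Psi$ and a bound $R'$, one can compute $\varepsilon_0>0$ and, for each rational $\varepsilon\le\varepsilon_0$, a word realizing $[v]\mapsto[\Psi(v)]$ for $|v|\le R'$.*

**Proof.** **Claim 1.** Every rational matrix close enough to the identity is realized, by a computable word, on a fixed neighbourhood of $z$.

Write $E_i(\varphi)y=y+\varphi(y)e_i$. For small $\varphi\in X_i$, the instruction $(i,\varphi)$ realizes $E_i(\varphi)$ near $z$.

Since $k\ge2$, we can choose $j\not\equiv i,i+1\pmod{k+1}$. Fix a small nonzero rational combination $\psi$ of $D_i$ and $D_{i+1}$ with $\psi(e_i)=0$. Then $\psi\in X_j\setminus X_i$ and $E_j(\psi)^{-1}=E_j(-\psi/(1+\psi(e_j)))$. Moreover,
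$$E_j(\psi)^{-1}E_i(tD_j)E_j(\psi)=E_i(t\chi),\qquad\chi=D_j-\psi\notin X_i.$$
Every rational form can be written as $\varphi+t\chi$ with $\varphi\in X_i$, and
$$E_i(\varphi+t\chi)=E_i(\varphi)\,E_i\big(t\chi/(1+\varphi(e_i))\big).$$
So all small rational changes of one row of the identity are realized.

For $G$ near the identity, let $G_i$ have the first $i$ rows of $G$ and the remaining rows of the identity. Then $G$ is the product of the one-row changes $G_{i+1}G_i^{-1}$, which proves the claim.

**Claim 2.** The lemma holds for affine maps and for clamps.

The matrices with positive determinant form a connected open set in which the rational matrices are dense. Hence a rational map $v\mapsto Av+b$ with $\det A>0$ is a product of rational affine maps whose linear parts are as near the identity as we wish. Such a product can be found by search. For each factor, apply Claim 1 to the matrix defined by $Gz=z+\varepsilon(0,b)$ and $G(0,v)=(0,Av)$.

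For $\lambda=1$, the map $B_1$ acts on $[v]$ as the clamp with $\ell_0(v)=v_1-v_2/2$ and $w_0=(-1,0,\dots,0)$. Given any clamp $(\ell,w)$, choose an invertible rational affine map $A$ with $\ell_0\circ A=\ell$ whose linear part sends $w$ to $w_0$. Since $k\ge2$, its determinant can be made positive. Conjugation by $A$ gives the required clamp.

The intermediate values of $\Psi$ are bounded independently of $\varepsilon$, so the words can be concatenated. ∎

**Theorem 3.1.** *Let $C=C_=$ and $k\ge3$, or let $C=C_\le$ and $k\ge4$. From a Turing machine one can compute a schedule $\theta$ with $k$ inertial steps such that:*

(i) *if the machine is mortal, then every run stops;*

(ii) *otherwise $\rho(\theta)=q^{1/(k+1)}$.*

**Proof.** The schedule repeats one word, which begins with two idle rounds and the word for $\mathcal N$. At that point any surviving run is a multiple of some $[v]$ with $|v|\le R$. The programs below do not depend on $\varepsilon$, so we may choose $\varepsilon$ small enough to realize all of them by Lemma 3.3.

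**Case 1.** $C=C_=$.

Put $\varphi(y)=(q/p)(D_1-D_2)(y)-y_1$. This form vanishes at $(1/q,1,\dots,1)$, which spans the common kernel of $X_1$. Hence $\varphi\in X_1$. Call the pair of instructions $(1,\varphi)$, $(1,-D_2/2)$ the *test*. At $y=[v]$,
$$y_1+\varphi(y)=-(2q\varepsilon/p)(v_1-v_2/2).$$
If $v_1=v_2/2$, the test stops the run. If $v_1>v_2/2$, it sets $y_1$ first to $y_0$ and then to $(y_0+y_2)/2$. It then stays in $K$ and changes only $v_1$.

For each component $Z$ of $\mathbb R\setminus\bigcup_{I\in\mathcal I}\operatorname{int}I$, perform the program $v_1\leftarrow v_2/2+\operatorname{dist}(v_2,Z)$ and then the test. Do the same for $\mathcal J$, using $\operatorname{dist}(v_3,Z)$. The run survives exactly when $(v_2,v_3)$ is interior to a rectangle. Finish the word by replacing $(v_2,v_3)$ by $\Phi(v_2,v_3)$, using Lemma 2.4, and setting the other coordinates to $0$.

A surviving run ends the period at $c[v]$ with $c>0$ and $|v|\le1$. The idle rounds and $\mathcal N$ fix this vector. Therefore a run that never stops follows an infinite orbit of $\Phi$, with $c$ unchanged after the first period.

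**Case 2.** $C=C_\le$.

Put $\delta=\operatorname{dist}(v_3,\bigcup\mathcal I)+\operatorname{dist}(v_4,\bigcup\mathcal J)$; we may assume $\mathcal I\neq\emptyset$. This is a sum of functions $(\min\{\ell,\ell'\})_+$, one for each gap, and each can be formed in $v_2$. So a program can perform
$$v_1\leftarrow\min\{1,\,2(v_1)_++\delta\}.$$
Next apply Lemma 2.4 to $(v_3,v_4)$ with $\zeta=v_2$. Clamp $v_3,v_4$ to $[0,1]$ and set $v_5,\dots,v_k$ to $0$. Call the result $v'$. Finish with the instruction $(0,-(D_2-D_1)/(2\varepsilon))$.

At $[v']$ this instruction has $y_0+\varphi(y)=\mu:=1-v_1'$. If $v_1'=1$, the run stops. Otherwise the round ends at the vector $y\in K$ with $y_j=\min\{\mu,[v']_j\}$. Since $y\ge\mu[v']$,
$$\mu[v']\le\mathcal Ny\le y.$$
The two outer vectors have the same entry $\mu$ in register $0$. Hence $\mathcal Ny=\mu[v'']$ with $v''\ge v'$.

A positive value of $v_1'$ thus at least doubles in each period until it reaches $1$. In a run that never stops, $v_1'$ and $\delta$ always vanish, and the last instruction changes nothing. Again the run follows an infinite orbit of $\Phi$ with a fixed multiple $c$.

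In both cases, Lemma 2.3(ii) gives (i). If the machine is not mortal, start from $[v]$ with the point of Lemma 2.3(iii) in the two data coordinates and zeros elsewhere. This run never stops. In every run that never stops, $x_nq^{-n/(k+1)}$ lies between positive constants at the ends of the periods. Since $\{x_n\}$ is monotone, (ii) follows. ∎

We now remove the dependence of the parameters on $n$. Constant parameters do not tell the algorithm where it is in the period, so a slow run must be forced to keep track of this itself.

**Theorem 3.2.** *Let $C=C_=$ and let $N\ge2$ be an integer. From a Turing machine one can compute $k$, constant rational parameters $\theta^1,\dots,\theta^k$ and an algebraic number $r\in(0,1)$ such that:*

(i) *if the machine is mortal, then $\rho(\theta)\le r^N$;*

(ii) *otherwise $\rho(\theta)\ge r$.*

**Proof.** Put $d_m=x_{m-1}-x_m$ and $w_{m,j}=q\theta_{m-1}^{k+1-j}$. Then (3.1) becomes
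$$u_m=px_{m-1}+\sum_{j=1}^kw_{m,j}d_{m-j},\qquad d_m=\begin{cases}u_m,&0<u_m<x_{m-1},\\0,&u_m\le0\text{ or }u_m>x_{m-1},\end{cases}\tag{3.4}$$
and the run stops if $u_m=x_{m-1}$. We specify schedules by their weights $w_{m,j}$.

Take the schedule of Theorem 3.1 with three inertial steps, and let $P_0\ge4$ be its period. Call a run *regular* at the end of a period if its register vector is a positive multiple of some $[v]$ with $|v|\le1$. In that case $d_m\ge(h/2)x_m$. Every run that survives a full period is regular at its end. From then on $x_{m+1}\ge qx_m$ until it stops.

After each period insert $J=2NP_0$ *extra* steps. Each has weight $-2p/h$ on the last difference of that period, and no other weight. The original steps keep their weights on the three preceding original differences. In a regular run the extra steps have $d_m=0$, so they have no effect. No step puts a weight on the difference of an extra step.

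From now on $w_{m,j}$ denotes the weights of this *padded* schedule, which vanish for $j>J+3$. Set
$$P=20(P_0+J),\quad G=4^P,\quad L=PG,\quad T_m=mG+4^{\,m\bmod P}\quad(m\in\mathbb Z).$$
Then $0<T_{m+1}-T_m<2G$ and $T_{m+P}=T_m+L$. Let $T=\{T_m\}$, and call the sets $\tau\pm T$, for $\tau\in\mathbb Z$, *patterns*. Call an integer *special* if it is congruent modulo $L$ to $T_a-T_b$ with $0\le a,b<P$ and $a\ne b$.

Reduction modulo $G$ and uniqueness of base-$4$ expansions give the following fact. A sum of at most three of $T_0,\dots,T_{P-1}$, known modulo $L$, determines the multiset of its indices. In particular, each special $l\in[1,L-1]$ equals $T_m-T_{m-j}$ for a unique $m$ modulo $P$ and a unique $j\in[1,P-1]$.

Define a constant schedule with $k=L-1$ by the weights
$$W_l=\begin{cases}w_{m,j},&l=T_m-T_{m-j},\\ M^{L-l},&l\text{ not special}.\end{cases}$$
The special weights vanish for $l>\ell:=2G(J+3)$. Put
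$$w=\max|w_{m,j}|,\quad r=q^{5P_0/L},\quad\kappa=r^{6NL},\quad c=\frac{p\kappa}{1+wL},$$
and choose the integer $M$ so that
$$Mh/2>1+wq^{-P},\qquad Mc>1+w,\qquad Mq\kappa>L(1+w).\tag{3.5}$$
We write $Y_t$, $\Delta_t$ and $\tilde u_t$ for the quantities $x$, $d$ and $u$ of (3.4) in a run of this constant schedule. The *memory* of $t$ is the set of times $t-L+1,\dots,t-1$.

**Claim 1.** (a) If $t$ differs by special numbers from three elements of a pattern that are distinct modulo $L$, then $t$ lies in that pattern. (b) Every set whose distinct elements have special differences lies in a pattern.

For (a), it suffices to treat the pattern $T$. Let $t\notin T$ and
$$t\equiv T_i+T_a-T_b\equiv T_{i'}+T_{a'}-T_{b'}\pmod L.$$
Then $\{i,a,b'\}=\{i',a',b\}$ as multisets. Also $i'\ne b'$, since $t\notin T$. So $i'\in\{i,a\}$, which leaves only two residues.

For (b), sets with at most two elements are trivial. By (a), it is enough to treat a triple $0,s,s+s'$. Write $s\equiv T_a-T_b$, $s'\equiv T_{a'}-T_{b'}$ and $s+s'\equiv T_{a''}-T_{b''}$. Then $\{a,a',b''\}=\{b,b',a''\}$, which forces $b=a'$ or $b'=a$. The triple lies in $T_a-T$ in the first case and in $T-T_b$ in the second.

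**Claim 2.** Let $\{x_m\}$ be a padded run that is regular at $m_0$. Suppose that the relation
$$Y_t=x_m\quad\text{when }\tau+T_m\le t<\tau+T_{m+1}\tag{3.6}$$
holds for all $t\in(\tau+T_{m_0},\tau+T_{m_0}+L]$. Then it holds at all later times, and one run stops if and only if the other does.

We use induction on $t$. If $t=\tau+T_m$, then $\tilde u_t=u_m$ by the definition of $W_l$.

If $t\notin\tau+T$, its memory contains $P$ consecutive padded steps, and hence twenty ends of periods. By Claim 1(a), one of these is at a nonspecial distance from $t$. Its difference is at least $(h/2)Y_{t-1}$. All the differences in the memory sum to at most $q^{-P}Y_{t-1}$. Thus
$$\tilde u_t\ge(Mh/2-wq^{-P})Y_{t-1}>Y_{t-1},$$
so $\Delta_t=0$. This proves the claim.

If the machine is not mortal, take a regular padded run that never stops, and define the $L$ starting points by (3.6). By Claim 2, the resulting run has factor $q^{20(P_0/4)/L}=r$. This proves (ii).

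Now let the machine be mortal, and suppose that some run has factor greater than $r^N$. It never stops, and $Y_{t+6L}\ge\kappa Y_t$ for some $t\ge0$. After shifting time and scaling, we may assume that
$$\kappa\le Y_t\le1\qquad(0\le t\le6L).\tag{3.7}$$
Call $s\in[1,6L]$ a *move* if $\Delta_s>0$, and a *large* move if $\Delta_s\ge c$. A move $s$ in the memory of $t$ is *active* at $t$ if $M^{L-t+s}\Delta_s>1+w$. By (3.5), a large move is active as long as it remains in the memory.

For $t\in[L,6L]$, the special weights contribute at least $-w$ to $\tilde u_t$. An active move at a nonspecial distance would therefore give $\tilde u_t>1$. Consequently,
$$\text{if $t$ is a move and $s$ is active at $t$, then $t-s$ is special.}\tag{3.8}$$
A move that is active at $t$ has been active ever since it occurred. By (3.8) and Claim 1(b), the moves active at any given $t\in[2L,6L]$ lie in one pattern.

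**Claim 3.** Every interval $[t-\ell,\,t+\ell+2G]\subset[2L,6L]$ contains a large move.

Suppose not. A move $s\in[t,t+\ell+2G]$ would have $\Delta_s\ge p\kappa-w\ell c\ge c$. So there is no move in this smaller interval.

Take a pattern containing the moves active at $t$, and a point $t'$ of that pattern with $t+\ell<t'\le t+\ell+2G$. Every move $s$ in the memory of $t'$ precedes $t$, so $t'-s>\ell$. If $t'-s$ is special, its weight is $0$. Otherwise $s$ is outside the pattern and was not active at $t$. It then contributes between $0$ and $(1+w)/M$ to $\tilde u_{t'}$. By (3.5) and (3.7),
$$pY_{t'-1}\le\tilde u_{t'}<pY_{t'-1}+q\kappa\le Y_{t'-1}.$$
Hence $t'$ is a move, a contradiction.

**Claim 4.** All moves in $[3L,6L]$ lie in one pattern of the form $\tau+T$.

We have $2\ell+2G+1<L/4$. By Claim 3, the memory of each $t\in[3L,6L]$ contains three large moves. Let $S$ be a pattern containing the moves active at $3L$; these include all large moves in $(2L,3L)$. By induction, (3.8) and Claim 1(a) place every move in $[3L,6L]$ in $S$.

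Suppose that $S=\tau-T$, and let $t=\tau-T_m\in(4L,5L]$. The moves in its memory occur at times $\tau-T_{m+j}$ and carry the weights $w_{m+j,j}$. These are the weights that the padded schedule puts on $d_m$. They all vanish if $m$ is an extra step, and then $Y_t=qY_{t-1}$. There are $20J$ such times, so
$$Y_{5L}\le q^{40NP_0}<q^{30NP_0}=\kappa.$$
This contradicts (3.7) and proves the claim.

By Claim 4, the run follows the padded schedule on $[4L,6L]$. It completes a full original period by time $5L$ and is then regular. By Claim 2, it follows that padded run from then on. The padded run stops by Theorem 3.1(i), a contradiction. This proves (i). ∎

For given starting points, two inertial steps suffice.

**Theorem 3.3.** *Let $C=C_=$ or $C=C_\le$. There is a fixed schedule with $k=2$ for which it is undecidable, given rational $x_{-2},x_{-1},x_0$, whether the run stops.*

**Proof.** Take $g$ from Lemma 2.2. Write $v=(\xi,\eta)$ and $\sigma(\xi,\eta)=(1-\xi,-\eta)$. The *codes* of $N$ are the points $(j/N,1/N)$, where $0\le j\le N$ and $m$ divides $j$, together with their images under $\sigma$.

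Put $\kappa_1=-1/\gamma_1$, and $\kappa_i=\gamma_{i-1}/\gamma_i$ for $2\le i\le m$. Let $\Pi_i$ be the clamp with
$$\ell_i(\xi,\eta)=\xi-1-(i-1)\eta,\qquad w_i=\kappa_i(i-1,1)-(i,1).$$
For $\eta>0$, it sends $(1,0)+\eta(i,1)$ to $(1,0)+\kappa_i\eta(i-1,1)$.

Let $\Pi=\Pi_1\cdots\Pi_m$ and $v'=((j+m)/N,1/N)$. If $j+m\le N$, then $\Pi v'=v'$. Otherwise $i=j+m-N$ lies in $\{1,\dots,m\}$, and $m$ divides $N+i$. Since $\kappa_1\cdots\kappa_i=-1/\gamma_i$,
$$\Pi v'=(1,-1/g(N))=\sigma(0,1/g(N)).$$
All the $\ell_i$ are negative at $\sigma v'$ and at $(0,1/g(N))$, so $\Pi$ fixes these points.

Consider the program that applies the shear $(\xi,\eta)\mapsto(\xi+m\eta,\eta)$, then $\Pi$, then $\sigma\Pi\sigma$. The shear commutes with $\sigma$. The program therefore increases $j$ by $m$ in either kind of code when this is possible. Otherwise it produces a code of $g(N)$ with $j=0$.

Append two clamps, with $\ell=\eta-\frac12$ and $\ell=-\eta-\frac12$. Choose their directions so that $(0,1)$ and $(1,-1)$ are sent to the line $2\xi-\eta=6/h$. They fix all codes of numbers $N\ge2$.

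Realize this program by Lemma 3.3. Put $\psi=D_2-D_1$ and $M=h/(6\varepsilon)$, and end the period with the instructions $(0,-M\psi)$ and $(0,M\psi/(1+M))$. We have
$$M\psi([v])=(h/6)(2\xi-\eta).$$
On codes of numbers $N\ge2$ this has modulus at most $h/2$. The first instruction then stays in $K$ and multiplies $\psi$ by $1+M$, and the second undoes it. On the line $2\xi-\eta=6/h$, the first instruction gives $\beta=0$.

Hence, for $N\ge2$, the run from $[(0,1/N)]$ stops if and only if the orbit of $N$ under $g$ reaches $1$. ∎

## 4. Corollaries

Lemma 2.1 and Theorems 3.1 and 3.2 immediately give the following.

**Corollary 4.1.** (i) *Let $C$ and $k$ be as in Theorem 3.1. Given a schedule, no algorithm can decide whether all runs stop, decide whether $\rho(\theta)$ is below the noninertial factor $q$, or approximate $\rho(\theta)$ with error less than $\frac12q^{1/(k+1)}$.*

(ii) *Let $C=C_=$. No algorithm, given $k$, constant rational $\theta^1,\dots,\theta^k$ and a rational $\delta>0$, computes $\rho(\theta)$ to within $\delta$.*

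The next result shows that cycles cannot always supply sharp lower bounds. Call a run *cyclic* if $x_{n+m}=t^mx_n$ for all $n\ge-k$, for some $m\ge1$ and $t>0$.

**Corollary 4.2.** *For $C=C_=$ there are a constant schedule $\theta$ and a number $t_0<\rho(\theta)$ such that every cyclic run has factor at most $t_0$.*

**Proof.** Suppose not, and apply Theorem 3.2 with $N=2$. A machine would then fail to be mortal exactly when its schedule has a cyclic run with factor $t>r^2$. For each $m$, this is a first-order statement about real numbers, which is decidable by Tarski's theorem. So nonmortality would be semidecidable.

Mortality is semidecidable too: by compactness, a mortal machine halts within a time independent of the configuration. Together these facts contradict Lemma 2.1. ∎

## 5. Two computable cases and an example

The number of inertial steps in Theorem 3.3 is optimal.

**Proposition 5.1.** *Let $k=1$ and let $C=C_=$ or $C=C_\le$. Given a schedule, one can decide whether the run from given rational $x_{-1},x_0$ stops. Moreover, $\rho(\theta)$ is an algebraic number that can be computed.*

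**Proof.** Let $P$ be the period. Call a step *free* if $0<q\beta_n<x_n$. All steps are free exactly when the solution of the linear recursion $x_{n+1}=q\beta_n$ satisfies
$$x_{rP+i}>0,\qquad x_{rP+i}-x_{rP+i+1}>0\qquad(r\ge0,\ 0\le i<P).$$
Each of these $2P$ sequences $\{u_r\}$ obeys a second-order recurrence whose roots are the eigenvalues of the period matrix.

By the explicit solution formula, $\{u_r\}$ is positive exactly when $u_0,u_1>0$, the roots $\lambda_1\ge\lambda_2$ are real, and one of the following holds:

- $u_1=\lambda_ju_0$ for some $j$, in which case the growth rate is $\lambda_j$;
- $\lambda_1>0$, $\lambda_1\ge|\lambda_2|$ and $u_1>\lambda_2u_0$, in which case the growth rate is $\lambda_1$.

These conditions are semialgebraic in $(x_{-1},x_0)$. We can therefore decide whether a given run is free forever. By Tarski's theorem, we can also list the factors of all such runs.

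A step that is not free either stops the run or leads to a multiple of $(1,1)$. The future then depends only on the time modulo $P$. Passing from one such step to the next, we find after finitely many stages that the run stops, becomes free forever, or repeats up to scaling. This decides termination and gives the factor.

Finally, the tail of a run from any multiple of $P$ is itself a run. So $\rho(\theta)$ is the largest among the factors of the free runs and of the $P$ runs that start from $(1,1)$ at the different phases. ∎

Theorem 3.2 fails if the equation is replaced by an inequality. The argument is of the type used in oscillation theory for difference inequalities [17].

**Proposition 5.2.** *Let $C=C_\le$, let the parameters be constant, and put*
$$\chi(t)=t^{k+1}-q\Big(t^k+(t-1)\sum_{j=1}^k\theta^jt^{j-1}\Big).$$
*If $\chi$ has a root in $(0,1)$, then $\rho(\theta)$ is the largest such root. Otherwise every run stops.*

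**Proof.** Each root $t\in(0,1)$ gives the run $x_n=t^n$. Conversely, consider a run that never stops and has factor $f$. Write $q\beta_n=\sum_{j=0}^kc_jx_{n-j}$, and note that $\chi(1)=p>0$.

Suppose that $f>0$. For $0<s<f$, put $S_n=\sum_{m=0}^nx_ms^{-m}$. Summing the inequalities $x_{m+1}\le q\beta_m$ gives
$$S_{n+1}\le\sum_jc_js^{-j-1}S_{n-j}+O(1).$$
Here $S_n\uparrow\infty$ and $\limsup S_n^{1/n}=f/s$. For $u>f/s$, we thus have $S_{n+1}\le u^{k+1}S_{n-k}$ infinitely often. Divide by $S_{n+1}$ along these indices, and then let $s\uparrow f$ and $u\downarrow1$. This yields $1\le\sum_jc_jf^{-j-1}$, that is, $\chi(f)\le0$. So $\chi$ has a root in $[f,1)$.

Suppose that $f=0$, and let $c_J$ be the last nonzero coefficient. If $c_J<0$, then $\beta_n>0$ and monotonicity would give $x_{n-J}=O(x_{n-J+1})$, contradicting $f=0$. Hence $c_J>0$. Then $\chi(t)<0$ for small $t>0$, and again there is a root in $(0,1)$. ∎

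**Example 5.1.** Take $C=C_\le$ and the parameters of [2, Table 1], where $\alpha=1.925$ and hence $q=0.0375$.

For $\theta=(3,2,1)$, we have $\chi(t)=t^4-q(2t^3+t^2+t-3)$. The bracket is negative on $(0,\frac12]$. On $[\frac12,1]$ it is at most $1$, while $t^4>q$. So every run stops.

For $\theta=(-3,-2,-1)$, the polynomial $\chi(t)=t^4-q(3-t-t^2)$ increases on $(0,1)$ and changes sign between $0.53$ and $0.54$. Thus $0.53<\rho(\theta)<0.54$, compared with $0.0375$ without inertia.

## 6. Conclusions

Boundedness of the inertial parameters guarantees convergence of the algorithms of [2]. For a single linear equation, however, their exact worst-case factor cannot be computed from constant rational parameters of arbitrary number, or from periodic ones with three inertial steps. With periodic parameters, termination from given starting points becomes undecidable exactly on passing from one inertial step to two.

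Our results concern exact arithmetic and large parameters of both signs. They do not rule out sharp rates for restricted classes, such as nonnegative parameters. We leave open the computability of $\rho(\theta)$ for periodic schedules with $k=2$, and with $k=3$ when $C=C_\le$. We also do not know whether Theorem 3.2 holds with a fixed $k$.
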